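# How Often Must the Weights Change in Convex Aligned Multi-Objective Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task training often proceeds in a few stages, each of which minimizes a fixed weighted sum of losses. For $m$ convex objectives with a common minimizer, Kretzu, Ullrich and Efroni (2025) studied the two extremes. Reweighting at each of $K$ steps gives maximum gap $O(1/\sqrt K)$, while equal weights with the Polyak step size can lose a factor $\sqrt m$. We determine the trade-off between these extremes. For Lipschitz objectives, the best gap that a deterministic method with $K$ subgradient queries and $S$ stages can guarantee is

$$\frac1{\sqrt K}+\min\Big\{\frac{m}{S\sqrt K},\ \frac1{S^{3/2}}\Big\}.$$

This holds up to constants when $m\le\sqrt{K/S}$, and up to a factor $O(\log m)$ otherwise. Thus the true cost of fixed weights is a factor $m$, whichever deterministic optimizer is used. About $\min\{m,K^{1/3}\}$ stages are necessary and sufficient to remove this cost. For smooth objectives and large $m$, about $K^{1/3}$ stages are again necessary and sufficient, now for the rate $O(1/K)$.

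## 1 Introduction

When several losses describe one desired solution, it is natural to assume that they can be minimized together. This is Aligned Multi-Objective Optimization (AMOO), introduced by Efroni et al. (2025). Kretzu et al. (2025) developed its convex theory, measuring progress by the maximum gap (MG) over the objectives. Their method `MG-AMOO` steps on the objective that is currently worst. For $G$-Lipschitz objectives and initial distance $R$, it attains $O(GR/\sqrt K)$ for every $m$. They also showed that equal weights (`EW`) with the Polyak step size can be slower by a factor $\sqrt m$.

The rate $GR/\sqrt K$ is optimal even for one objective. The room for improvement lies in the comparison, since `EW` never changes its weights and `MG-AMOO` may change them at every step. Could a better optimizer rescue fixed weights? If not, how many changes are needed?

We first prove lower bounds for all deterministic methods with $S$ stages of constant weights (Section 4). They hold even if the method sees all $m$ losses at every step and decides adaptively when to reweight. With one stage, the gap can remain $\Omega(GR)$ for $m^2$ steps.

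We then give a nearly matching algorithm (Section 5). It puts half of the weight on the worst objective and spreads the other half according to accumulated losses. Section 6 treats smooth objectives. Table 1 lists the results.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Lipschitz, fixed weights | $\min\{1,m/\sqrt K\}$ | same |
| Lipschitz, $S$ stages | $K^{-1/2}+S^{-3/2}\min\{1,m\sqrt{S/K}\}$ | $K^{-1/2}+S^{-3/2}\ln(1+m\sqrt{S/K})$ |
| Smooth, fixed weights | $\min\{1,m/K^2\}$ | same |
| Smooth, $S$ stages | $K^{-2}+S^{-3}\min\{1,m/K^2\}$ | $SK^{-2}+S^{-3}\ln^2(1+m)$ |

*Table 1: Minimax maximum gap up to absolute constants, in units of $GR$ for Lipschitz objectives and $\beta R^2$ for $\beta$-smooth objectives.*

## 2 Preliminaries: AMOO in Stages

Let $F=(f_1,\dots,f_m)$, where each $f_i:\mathbb R^n\to\mathbb R$ is convex. As in Kretzu et al., the optimal values are known, so we subtract them. Alignment then means that $f_i\ge0$ and $F(x_\star)=0$ for some $x_\star$, and we assume $\|x_\star\|\le R$. Write

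$$\mathrm{MG}(x)=\max_i f_i(x),\qquad f_w=\sum_i w_if_i\quad\text{for } w \text{ in the simplex }\Delta_m .$$

In one **query**, a method submits $x\in\mathbb R^n$ and receives $F(x)$. It then submits $w\in\Delta_m$ and receives a subgradient $g(x,w)\in\partial f_w(x)$.

**Definition 1.** Let $1\le S\le K$. A *$(K,S)$-method* is a deterministic algorithm that makes at most $K$ queries, changes $w$ at most $S-1$ times, and outputs an arbitrary point $\hat x$. A *stage* is a run of consecutive queries with the same $w$. The method knows $m,K,S,R$ and the Lipschitz or smoothness constant.

`EW` is a $(K,1)$-method, and `MG-AMOO` with gradient or Polyak steps is a $(K,K)$-method.

We study three minimax values of $\mathrm{MG}(\hat x)$ over $(K,S)$-methods, with no restriction on the dimension:

- $\mathcal E$ is the value for $G$-Lipschitz objectives and an arbitrary subgradient oracle, divided by $GR$.
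- $\mathcal E_{\rm lin}$ is the same value for *linear* oracles, $g(x,w)=\sum_iw_ig_i(x)$ with fixed selections $g_i(x)\in\partial f_i(x)$. This is the form that backpropagation produces. Clearly $\mathcal E_{\rm lin}\le\mathcal E$.
- $\mathcal E_{\rm sm}$ is the value for $\beta$-smooth objectives, divided by $\beta R^2$.

By rescaling, these depend only on $m,K,S$.

**Additional notation.** We write $[s]_+=\max\{s,0\}$ and $\mathbf e_i$ for a one-hot vector. The letters $c,C$ denote positive absolute constants. Vector inequalities are coordinatewise. We use the standard fact that a nonnegative $\beta$-smooth function satisfies $\|\nabla f\|^2\le2\beta f$.

## 3 Prior Work

The closest result is Theorem 1 of Kretzu et al. (2025), which concerns Polyak's method on equal weights. It states a gap $\Omega(GR\sqrt{m/K})$ for $K\le m$. Polyak iterates never move away from $x_\star$, so their gap is at most $GR$, and the bound should be read at $K\asymp m$. The calculation there shows a gap $\Omega(GR)$ for $m$ steps. We extend this to $m^2$ steps and to every deterministic fixed-weight method.

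The exponent $3/2$ is known in other models of minimizing a maximum to accuracy $\epsilon$.

- Carmon et al. (2021) prove that $\Omega(m\epsilon^{-2/3})$ queries to individual functions are needed, and we borrow their chain of links. A chain alone is no obstacle in our model, because equal weights expose a new link at every query. Their algorithms, and that of Asi et al. (2021), change the objective at every inner step.
- For matrix games, Kornowski and Shamir (2024) and Karmarkar et al. (2026) show that $\tilde\Theta(\epsilon^{-2/3})$ matrix–vector products are necessary and sufficient. Wu and Fang (2026) give randomized lower bounds. There a weight vector reveals a single gradient, whereas one of our stages can reveal $K$ different gradients.

Rounds of reweighting are also counted in packing problems (Plotkin et al., 1995; Klein and Young, 2015). The classical analysis has an error term $\rho\log(m)/S$, where the *width* $\rho$ bounds the individual losses. With $\rho\asymp GR$, this calls for $\sqrt K\log m$ stages. We improve on it by reducing the width, an idea used by Christiano et al. (2011) for flows and by Peng (2024) for multi-distribution learning. Haghtalab et al. (2025) trade samples against rounds in the latter problem, and Das et al. (2026) analyze infrequent weight updates in bilevel data mixing. We know of no earlier matching bounds on queries versus stages.

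## 4 Lower Bounds for Staged Methods

**Theorem 1 (Lower bounds).** For all $m\ge1$ and $1\le S\le K$,

$$\text{(a)}\qquad\mathcal E\ \ge\ c\Big(\frac1{\sqrt K}+\frac{\min\{1,m\sqrt{S/K}\}}{S^{3/2}}\Big),$$

$$\text{(b)}\qquad\mathcal E_{\rm lin}\ \ge\ c\Big(\frac1{\sqrt K}+\frac{\min\{1,m/\sqrt K\}}{S^{3/2}}\Big).$$

The two bounds coincide when $S=1$ and when $m\ge\sqrt K$.

### 4.1 A masked chain

We use a resisting oracle (Nemirovski and Yudin, 1983). In each stage, the next link of a chain is assigned to an objective of small weight. A function $h$ shared by all objectives, the *mask*, cancels the new direction in that link's weighted gradient. The mask vanishes at $x_\star$, but switching it off is itself a hard optimization problem.

Suppose the method uses at most $T$ stages and $m\ge2T$. Take an orthonormal family consisting of chain vectors $a_1,\dots,a_{T+1}$ and mask vectors $b_k$. Write $u_t=\langle a_t,x\rangle$ and $y_k=\langle b_k,x\rangle$, and let $u_0=\lambda>0$ be a constant. Let $\phi(s)$ be either $[s]_+$ or $s^2/2$. For distinct indices $i_0=1,i_1,\dots,i_T$, set

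$$f_i=\begin{cases}h+\phi(u_t-u_{t+1})&\text{if } i=i_t,\ 0\le t\le T,\\ h&\text{otherwise.}\end{cases}\tag{1}$$

We call $\phi(u_t-u_{t+1})$ *link $t$*. The instance is fixed gradually as the method runs.

1. When the method submits the weight $w^t$ that opens stage $t$, fix $a_t$. Let $i_t$ be an unused index of least weight under $w^t$, and put $c_t=w^t_{i_t}$.
2. At each query, fix one mask vector before returning the subgradient.
3. After the output, fix everything that remains. Use uniform weights for stages that were never opened.

Each vector is chosen orthogonal to all earlier vectors and to all points submitted so far, including the output in step 3. Dimension $O(K)$ will suffice. By construction,

$$c_t\le\frac1{m-t}\le\frac2m,\qquad c_t\le w^t_{i_s}\quad\text{for } s>t\ge1.\tag{2}$$

A submitted point has zero coordinates along all vectors not yet fixed. If $t$ stages have been opened, then all links $s>t$ vanish there. Our masks involve $c_s$ only through $c_s\phi(u_s+u_{s+1})$, which also vanishes for $s>t$. Hence $F(x)$ can be reported from objects already fixed. Once we check the same for the subgradients, the transcript is that of the final instance.

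Finally, $u_0=\lambda$ and $u_{T+1}(\hat x)=0$. Some difference $u_t-u_{t+1}$ is therefore at least $\lambda/(T+1)$ at $\hat x$, so

$$\mathrm{MG}(\hat x)\ge h(\hat x)+\phi\big(\lambda/(T+1)\big).\tag{3}$$

### 4.2 Proof of Theorem 1

Take $R=1$. Put $\delta=(2K+2)^{-1/2}$ and

$$H=\max_{1\le k\le K+1}(\delta-y_k),$$

where $b_k$ is fixed at query $k$. At that query $y_j=0$ for all $j\ge k$. Thus $H\ge\delta$, and the smallest maximizing index is at most $k$. Also $H(\hat x)\ge\delta$.

Taking every $f_i=[H]_+$ gives the classical bound $\mathcal E_{\rm lin}\ge\delta$. This proves both parts when $m<4S$, because the second terms are then at most $4/\sqrt K$. Assume from now on that $m\ge4S$, and let $\phi(s)=[s]_+$.

**Part (a).** Take $T=S$ and

$$h=\Big[H+\frac2m\big([u_{S+1}]_+-\lambda\big)\Big]_+,\qquad\lambda=\min\Big\{\frac{m\delta}4,\ \frac1{\sqrt{2S+2}}\Big\}.$$

The objectives (1) are convex, nonnegative and $3$-Lipschitz. They vanish at the point with all $u_t=\lambda$ and all $y_k=\delta$, which has norm at most $1$.

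Consider query $k$, made in stage $t$. The expression inside the outer bracket of $h$ is at least $\delta/2$, and $u_{S+1}=0$. So there is $j\le k$ such that $-b_j+\sigma a_{S+1}\in\partial h$ for every $\sigma\in[0,2/m]$.

Choose $\sigma=c_t\mathbf 1\{u_t>0\}$. Link $t$ contributes $\sigma(a_t-a_{t+1})$ to a subgradient of $f_{w^t}$. Each link $s>t$ is at its kink and has weight at least $\sigma$ by (2), so it may contribute $\sigma(a_s-a_{s+1})$. These terms telescope:

$$-b_j+\sigma a_{S+1}+\sum_{s=t}^S\sigma(a_s-a_{s+1})=\sigma a_t-b_j .$$

The links $s<t$ involve only fixed objects, so the whole subgradient does too. If a pair $(x,w)$ is repeated, we return the earlier answer.

Divide the objectives by $3$. Then (3) gives

$$\mathcal E\ge\frac13\Big(\frac\delta2+\frac{\lambda}{S+1}\Big),$$

which proves (a).

**Part (b).** Let $N=\lceil K/S\rceil$. Open a new stage also whenever the current one already contains $N$ queries. There are then at most $T=2S$ stages, with $NT\le4K$ and $m\ge2T$.

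Use mask vectors $b_{t,k}$ for $t\le T$ and $k\le N$. The $j$th query of stage $t$ fixes $b_{t,j}$, and any leftover vectors of that stage are fixed when the next stage opens. The mask contains a mirror image of each link $t\ge1$:

$$h=\sum_{t=1}^T\Big[c_t[u_t+u_{t+1}]_++\frac1{\sqrt T}\max_{k\le N}(-y_{t,k})\Big]_+,\qquad\lambda=\frac{\min\{1,m/\sqrt K\}}{\sqrt{66T}}.$$

Define $g_i(x)$ by the chain rule, taking derivative $0$ for $[\cdot]_+$ at $0$ and the smallest index in each maximum. These are valid subgradients, and they define a linear oracle.

The selected subgradient of $h$ has $y$-part of norm at most $1$. Its $u$-part has $T+1$ entries, each at most $4/m\le2/T$, and so has squared norm at most $3$. Hence $h$ is $2$-Lipschitz and each $f_i$ is $4$-Lipschitz.

By (2), all objectives vanish at the point with all $u_t=\lambda$ and all $y_{t,k}=4\lambda\sqrt T/m$. Its squared norm is at most $T\lambda^2(2+64K/m^2)\le1$.

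Consider the $j$th query of stage $t$. Links and mask terms with index $s>t$ have argument zero and contribute nothing. Those with $s<t$ involve only fixed objects. In mask term $t$, the maximum is nonnegative and is first attained at an index at most $j$. The only unfixed vector that could appear is therefore $a_{t+1}$.

- If $u_t\le0$ or $c_t=0$, neither link $t$ nor its mirror contributes a multiple of $a_{t+1}$.
- Otherwise mask term $t$ is positive. Its mirror contributes $c_t(a_t+a_{t+1})$ and the link contributes $c_t(a_t-a_{t+1})$, so $a_{t+1}$ cancels.

After division by $4$, (3) gives $\mathcal E_{\rm lin}\ge\lambda/(4T+4)$, which proves (b). ∎

The oracle in (a) breaks ties according to $w$. If the method never queries the same point in two stages, these choices define a single selection $g_i(x)$ at each point. For such methods, (a) holds with a linear oracle as well.

## 5 A Simple Optimizer with Few Stages

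Our algorithm combines a weighting rule with a single-objective solver. We state their guarantees here and prove them in Appendix A.

### 5.1 Two ingredients

The weighting rule uses a barrier potential in the style of Batson et al. (2012) and Allen-Zhu et al. (2015). Given $\eta,\rho>0$, set

$$M=2m\eta/\rho,\qquad q=\max\{1,\ln M\},\qquad\tau=2q\rho M^{1/q}.$$

After receiving loss vectors $\ell_1,\dots,\ell_{j-1}$, the rule outputs $p_j\in\Delta_m$ defined by

$$s_{j,i}=\tau+4\eta j-\sum_{r<j}\ell_{r,i},\qquad p_{j,i}=\frac12\,\frac{s_{j,i}^{-q}}{\sum_k s_{j,k}^{-q}}+\frac12\,\frac{s_{j,i}^{-q-1}}{\sum_k s_{j,k}^{-q-1}}.\tag{4}$$

**Lemma 1 (Weights).** Suppose $\ell_j\in[0,\rho]^m$ and $\langle p_j,\ell_j\rangle\le\eta$ for $j=1,\dots,J$. Then the rule remains well defined, and

$$\Big\|\sum_{j\le J}\ell_j\Big\|_\infty\le4J\eta+6\rho\ln(1+2m\eta/\rho).$$

The solver applies regularized dual averaging (Xiao, 2010) to a proximal problem. Chaining such inexact solves follows the pattern of gradient sliding (Lan, 2016).

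**Lemma 2 (One stage).** Let $f$ be convex and $G$-Lipschitz, let $\mu>0$, and let $P(x)=f(x)+\frac\mu2\|x-z\|^2$. There is a procedure $\mathrm{Prox}(f,z,\mu,N)$ that makes $N$ queries, the first at $z$, and returns a queried point $v$ and a point $z^+$ such that

$$P(v)+\frac\mu2\|x-z^+\|^2\le P(x)+\frac{8G^2}{\mu(N+1)}\qquad\text{for all }x.$$

### 5.2 Staged AMOO

> **Algorithm 1: `Staged-AMOO`**
>
> **Initialize** $z_1=0$, $N=\lfloor K/S\rfloor$, $\mu=\frac{4GS}{R\sqrt K}$, $\eta=\frac{16GR}{\sqrt K}$, $\rho=\frac{32GR}{\sqrt S}$.
>
> **For** $t=1,\dots,S$:
> 1. Let $I(t)\in\arg\max_if_i(z_t)$, and let $p$ be the current output of rule (4).
> 2. Set $w^t=\frac12(p+\mathbf e_{I(t)})$ and $(v_t,z_{t+1})=\mathrm{Prox}(f_{w^t},z_t,\mu,N)$.
> 3. If $f_{w^t}(v_t)+\frac\mu2\|v_t-z_t\|^2\le\eta/2$, *accept* $v_t$ and pass $F(v_t)$ to the rule.
>
> **Return** the average $\bar x$ of the accepted points.

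This is a $(K,S)$-method, because $F(z_t)$ arrives in the first query of stage $t$, before $w^t$ is submitted.

The max-gap half of the weight reduces the width. If the objective that was worst at $z_t$ becomes small after a short move, then no objective can be large at the new point.

**Theorem 2 (Convergence of `Staged-AMOO`).** For $G$-Lipschitz aligned objectives and any subgradient oracle,

$$\mathrm{MG}(\bar x)\le GR\Big(\frac{64}{\sqrt K}+\frac{384\ln(1+m\sqrt{S/K})}{S^{3/2}}\Big).$$

*Proof.* Let $D_t=f_{w^t}(v_t)+\frac\mu2\|v_t-z_t\|^2\ge0$. Apply Lemma 2 with $x=x_\star$, using $f_{w^t}(x_\star)=0$ and $N+1\ge K/S$:

$$D_t\le\frac\mu2\big(\|z_t-x_\star\|^2-\|z_{t+1}-x_\star\|^2\big)+\frac{8G^2S}{\mu K}.$$

Summing gives

$$\sum_tD_t\le\frac{\mu R^2}2+\frac{8G^2S^2}{\mu K}=\frac{S\eta}4 .$$

Hence the number $J$ of accepted stages is at least $S/2$.

In an accepted stage, nonnegativity of the objectives gives

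$$\langle p,F(v_t)\rangle\le\eta,\qquad f_{I(t)}(v_t)\le\eta,\qquad d:=\|v_t-z_t\|\le\sqrt{\eta/\mu}=2R/\sqrt S.$$

Therefore, for every $i$,

$$f_i(v_t)\le f_i(z_t)+Gd\le f_{I(t)}(z_t)+Gd\le\eta+2Gd\le\rho,$$

where the last step uses $S\le K$. So Lemma 1 applies to the accepted loss vectors, with $2m\eta/\rho=m\sqrt{S/K}$. By Jensen's inequality,

$$\mathrm{MG}(\bar x)\le4\eta+\frac{6\rho}{J}\ln\big(1+m\sqrt{S/K}\big).$$

Substituting $J\ge S/2$ completes the proof. ∎

**Corollary 1.**

1. For $S=1$, both $\mathcal E$ and $\mathcal E_{\rm lin}$ are $\Theta(\min\{1,m/\sqrt K\})$.
2. The guarantee $O(GR/\sqrt K)$ requires $S=\Omega(\min\{m,K^{1/3}\})$. When $m\ge\sqrt K$, this remains true for linear oracles.
3. That guarantee is attained with $S=O\big(\min\{m,K^{1/3}\ln^{2/3}(1+m)\}\big)$.

*Proof.* The lower bounds follow from Theorem 1. For the upper bound in item 1, use Theorem 2 or return the origin, whose gap is at most $GR$. For item 3, bound the logarithm in Theorem 2 by either $m\sqrt{S/K}$ or $\ln(1+m)$. If the stated number of stages exceeds $K$, run `MG-AMOO`. ∎

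### 5.3 Computational Complexity

An inner step needs one value and one subgradient of a fixed weighted loss, as in `EW`. The individual losses are used only at the at most $2S$ points $z_t$ and $v_t$. Updating the weights takes $O(m)$ operations per stage.

## 6 Smooth Objectives

For $\beta$-smooth objectives, Kretzu et al. obtain $O(\beta R^2/K)$ with up to $K$ stages. Here the oracle has no ties to break.

**Theorem 3 (Smooth AMOO in stages).** For all $m\ge1$ and $1\le S\le K$,

$$c\Big(\frac1{K^2}+\frac{\min\{1,m/K^2\}}{S^3}\Big)\ \le\ \mathcal E_{\rm sm}\ \le\ C\Big(\frac S{K^2}+\frac{\ln^2(1+m)}{S^3}\Big).$$

The proof is in Appendix B.

For $S=1$, the rate is $\Theta(\min\{1,m/K^2\})$. The matching upper bound comes from Nesterov's method on equal weights, or from returning the origin, since MG is at most $m$ times the average loss.

For $m\ge K^2$ and $S\le\sqrt K$, the rate is $S^{-3}$ up to a factor $O(\ln^2(1+m))$. Up to logarithms, $K^{1/3}$ stages are then necessary and sufficient for the rate $\beta R^2/K$, and $\sqrt K$ stages improve it to $\beta R^2/K^{3/2}$.

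## 7 Conclusions, Limitations & Future Work

In the worst case, no deterministic optimizer can make up for fixed weights in convex AMOO. Changing the weights about $K^{1/3}$ times recovers the known guarantees for reweighting at every step. With many objectives, substantially fewer changes do not.

Our lower bounds concern deterministic methods in dimension proportional to $K$, and we do not know whether randomization helps. The logarithmic factors remain open. For linear oracles with $m<\sqrt K$, our bounds can differ by a further factor of up to $\sqrt S$. Any gain of this kind would require querying the same point under different weights. The smooth trade-off is settled only in the regimes described in Section 6. All results are worst-case guarantees, and we report no experiments.

## References

- Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC, 2015.
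- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. arXiv:2105.01778, 2021.
- P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 2011.
- R. Das, N. Patel, M. Razaviyayn, V. Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.
- Y. Efroni et al. Aligned multi objective optimization. ICML, 2025.
- N. Haghtalab, O. Montasser, M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.
- I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
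- D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl., 2021.
- P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput., 2015.
- G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.
- B. Kretzu, K. Ullrich, Y. Efroni. Simple optimizers for convex aligned multi-objective optimization. arXiv:2509.05811, 2025.
- G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal–dual accelerated gradient methods with small-dimensional relaxation oracle. Optim. Methods Softw., 2021.
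- B. Peng. The sample complexity of multi-distribution learning. COLT, 2024.
- S. Plotkin, D. Shmoys, É. Tardos. Fast approximation algorithms for fractional packing and covering problems. Math. Oper. Res., 1995.
- M. Solodov, B. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal., 1999.
- W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
- L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. JMLR, 2010.

## Appendix A: Auxiliary Lemmas

### A.1 Proof of Lemma 1

If $M\le e$ then $\tau=2\rho M$, and otherwise $\tau=2e\rho\ln M$. In both cases $\tau\le6\rho\ln(1+M)$.

We show by induction on $j\le J+1$ that

$$s_{j,i}>4\eta\ \text{ for all } i,\qquad\sum_i(s_{j,i}-4\eta)^{-q}\le m\tau^{-q}.\tag{5}$$

This holds for $j=1$, since $s_{1,i}-4\eta=\tau$.

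Assume (5) for some $j\le J$, and drop the index $j$. Then $\sum_is_i^{-q}\le m\tau^{-q}$, so $p_i\ge(\tau/s_i)^q/(2m)$. Since $p_i\ell_i\le\eta$ and $\ell_i\le\rho$,

$$\ell_i\le\rho\min\{1,M(s_i/\tau)^q\}\le\rho M^{1/q}\,\frac{s_i}\tau=\frac{s_i}{2q}.$$

In particular $s_i-\ell_i>0$. Bernoulli's inequality gives $(1-x)^{-q}\le1+2qx$ for $0\le x\le1/(2q)$. Hence

$$\begin{aligned}\sum_i(s_i-\ell_i)^{-q}&\le\sum_is_i^{-q}+2q\sum_is_i^{-q-1}\ell_i\\&\le\sum_is_i^{-q}+4q\eta\sum_is_i^{-q-1}\\&\le\sum_i(s_i-4\eta)^{-q}.\end{aligned}$$

The second line uses $\langle p,\ell\rangle\le\eta$ and the second half of $p$. The third uses convexity of $s\mapsto s^{-q}$. Since $s_{j+1,i}-4\eta=s_{j,i}-\ell_{j,i}$, this proves (5) for $j+1$.

At $j=J+1$, the first part of (5) reads $\sum_{r\le J}\ell_{r,i}<\tau+4J\eta$. ∎

### A.2 Proof of Lemma 2

Let $A_k=k(k+1)/2$, $x_1=z$ and $\bar g_0=0$. For $k=1,\dots,N$, query $g_k\in\partial f(x_k)$ and set

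$$\bar g_k=\frac1{A_k}\sum_{j\le k}j\,g_j,\qquad x_{k+1}=z-\frac{\bar g_k}\mu.$$

Let $v$ minimize $P$ among $x_1,\dots,x_N$, and let $z^+=x_{N+1}$.

Define $Q_0=0$ and

$$Q_k(x)=\sum_{j\le k}j\Big(f(x_j)+\langle g_j,x-x_j\rangle+\frac\mu2\|x-z\|^2\Big).$$

Convexity gives $Q_k\le A_kP$. Since $x_{k+1}$ minimizes the quadratic $Q_k$,

$$Q_k(x)=Q_k(x_{k+1})+\frac{\mu A_k}2\|x-x_{k+1}\|^2.$$

Moreover $x_k-x_{k+1}=\frac k{\mu A_k}(g_k-\bar g_{k-1})$, which has norm at most $2Gk/(\mu A_k)$. Therefore

$$Q_k(x_{k+1})\ge Q_k(x_k)-\frac{4G^2}\mu=Q_{k-1}(x_k)+kP(x_k)-\frac{4G^2}\mu.$$

Summing gives $Q_N(z^+)\ge A_NP(v)-4G^2N/\mu$. Thus, for every $x$,

$$A_NP(x)\ge Q_N(x)\ge A_NP(v)-\frac{4G^2N}\mu+\frac{\mu A_N}2\|x-z^+\|^2.$$

Dividing by $A_N$ proves the lemma. ∎

## Appendix B: Proof of Theorem 3

Throughout, $\beta=R=1$.

### B.1 The lower bound

First let $m\ge2S$. Use Section 4.1 with $T=S$ and $\phi(s)=s^2/2$, fixing $b_k$ at query $k$. Set the constants

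$$y_0=\frac1{\sqrt{2K+2}},\qquad\delta=\frac1{8(K+1)^2},\qquad\lambda^2=\min\Big\{\frac1{2S+2},\frac{m\delta}{4S}\Big\}.$$

Combine Nesterov's quadratic chain (Nesterov, 2018) with the mirrored links:

$$E=\frac12\sum_{k=0}^K(y_k-y_{k+1})^2+\frac12\sum_{t=1}^Sc_t(u_t+u_{t+1})^2.$$

The mask is $h=\psi(E)$, where

$$\psi(s)=\begin{cases}0&s\le\delta,\\(s-\delta)^2/(2\delta)&\delta\le s\le2\delta,\\s-3\delta/2&s\ge2\delta.\end{cases}$$

*Regularity.* The function $\psi$ is convex, nondecreasing and continuously differentiable, so $h$ is convex and continuously differentiable. We have $\nabla^2E\preceq4I$, and hence $\|\nabla E\|^2\le8E$. Along any unit-speed line, $h$ is piecewise twice differentiable, with second derivative at most $4\psi'(E)+8E\psi''(E)\le20$. Each $f_i$ is therefore $22$-smooth.

*Alignment.* The point with all $y_k=y_0$ and all $u_t=\lambda$ has norm at most $1$. There $E\le4S\lambda^2/m\le\delta$ by (2), so all objectives vanish.

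*Consistency.* At every query and at the output, $y_{K+1}=0$. Cauchy–Schwarz then gives $E\ge y_0^2/(2K+2)=2\delta$. Hence $\nabla h=\nabla E$ and $h\ge\delta/2$ at these points.

At query $k$ in stage $t$, the $y$-part of the gradient involves only $b_1,\dots,b_k$. Links and mirrors with index above $t$ have zero gradient. The coefficient of $a_{t+1}$ is $c_tu_t-c_tu_t=0$. So the gradient involves only fixed objects.

By (3),

$$\mathcal E_{\rm sm}\ge\frac1{22}\Big(\frac\delta2+\frac{\lambda^2}{2(S+1)^2}\Big),$$

as required.

If $m<2S$, omit the links and the second sum in $E$. This gives $\mathcal E_{\rm sm}\ge\delta/44$, which suffices because $m/(S^3K^2)<2/K^2$. ∎

### B.2 The upper bound

We use one published result. Let $P$ be convex and $2$-smooth, with minimizer $x_P$. Starting from $z$, run $N$ steps of Nesterov's fast gradient method and then $N$ steps of OGM-G. The resulting point $v$ satisfies

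$$\|\nabla P(v)\|\le C\|z-x_P\|/N^2$$

(Kim and Fessler, 2021; Nesterov et al., 2021). We combine this with the extragradient step of Solodov and Svaiter (1999).

**Lemma 3 (One smooth stage).** Let $0<\mu\le1$ and $z\in\mathbb R^n$. With $O(\mu^{-1/2})$ queries to $f=f_w$, one can find $v$ and $z^+$ such that

$$f(v)+\frac\mu4\|v-z\|^2\le\frac\mu2\big(\|z-x_\star\|^2-\|z^+-x_\star\|^2\big).$$

*Proof.* Apply the cited result to $P=f+\frac\mu2\|\cdot-z\|^2$, with $N=O(\mu^{-1/2})$ large enough that $\|\nabla P(v)\|\le\frac\mu3\|z-x_P\|$. Strong convexity gives $\mu\|v-x_P\|\le\|\nabla P(v)\|$. By the triangle inequality, $\|\nabla P(v)\|\le\frac\mu2\|v-z\|$.

Set $z^+=z-\nabla f(v)/\mu$. Then $v-z^+=\nabla P(v)/\mu$, so $\|v-z^+\|\le\frac12\|v-z\|$. By convexity and $f(x_\star)=0$,

$$\begin{aligned}f(v)&\le\mu\langle z-z^+,v-x_\star\rangle\\&=\frac\mu2\big(\|z-x_\star\|^2-\|z^+-x_\star\|^2+\|v-z^+\|^2-\|v-z\|^2\big).\end{aligned}$$

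The last two terms contribute at most $-\frac{3\mu}8\|v-z\|^2$. ∎

**An epoch.** Suppose $\mathrm{MG}(\bar x_0)\le\epsilon\le1$. We construct a point of gap at most $\epsilon/2$. Set

$$L=\ln(1+2m),\qquad A=\big\lceil25(L^2/\epsilon)^{1/3}\big\rceil,\qquad\gamma=\sqrt{\epsilon/A},$$

$$\mu=\min\{1,A\epsilon/8\},\qquad\eta=\frac\mu{3A},\qquad\rho=7\gamma.$$

Since $L\ge1$ and $A^{3/2}\sqrt\epsilon\ge125L$, these satisfy

$$\eta\le\min\{1/A,\epsilon\}\le\gamma,\qquad A\epsilon\ge125L\gamma,\qquad A^{-2}\le\gamma/125.\tag{6}$$

Start with $z=0$ and a fresh copy of rule (4). After $j$ accepted stages, define

$$X(x)=\frac{(A+j)\bar x_j+x}{A+j+1},\qquad\Lambda(x)=(A+j+1)F(X(x))-(A+j)F(\bar x_j).$$

The vector $\Lambda(x)$ is the cost of adding $x$ to the running average. Convexity gives $\Lambda(x)\le F(x)$. Each stage proceeds as follows.

1. Query $X(z)$, choose $I\in\arg\max_i\Lambda_i(z)$, and set $w=\frac12(p_{j+1}+\mathbf e_I)$.
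2. Obtain $v$ and $z^+$ from Lemma 3.
3. Accept if $f_w(v)+\frac\mu4\|v-z\|^2\le\eta/2$. In that case, query $\bar x_{j+1}=X(v)$ and pass $\ell_{j+1}=[\Lambda(v)]_+$ to the rule.
4. In either case, replace $z$ by $z^+$.

Stop after $3A$ acceptances. By Lemma 3, the quantities tested in step 3 sum to at most $\mu/2$. Each rejected stage contributes more than $\mu/(6A)$, so fewer than $3A$ stages are rejected. The epoch therefore has at most $6A$ stages.

**The invariant.** We prove by induction on $j\le3A$ that $\ell_1,\dots,\ell_j$ satisfy the hypotheses of Lemma 1. Whenever they do, telescoping $\Lambda$ and using $\eta\le\rho$ gives

$$(A+j)\,\mathrm{MG}(\bar x_j)\le A\epsilon+4j\eta+6\rho L\le A\epsilon+4\mu+42\gamma L\le2A\epsilon.\tag{7}$$

Suppose the claim holds for some $j<3A$, and consider the next accepted stage. Since $0\le\ell_{j+1}\le F(v)$, acceptance gives

$$\langle p_{j+1},\ell_{j+1}\rangle\le\eta,\qquad\Lambda_I(v)\le\eta\le\gamma,\qquad\|v-z\|\le A^{-1/2}.$$

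It remains to bound the width. Suppose $\Lambda_i(x)\le A\epsilon$ and $\|x'-x\|\le A^{-1/2}$. By (7), $f_i(\bar x_j)\le2\epsilon$, so $f_i(X(x))\le3\epsilon$. Thus $\|\nabla f_i(X(x))\|\le\sqrt{6\epsilon}$. Smoothness and (6) give

$$\Lambda_i(x')\le\Lambda_i(x)+\sqrt{6\epsilon/A}+\frac1{2A^2}\le\Lambda_i(x)+3\gamma.\tag{8}$$

Apply (8) from $v$ to $z$ with $i=I$ to get $\Lambda_I(z)\le4\gamma$. By the choice of $I$, every $\Lambda_i(z)$ is at most $4\gamma\le A\epsilon$. Now apply (8) from $z$ to $v$ to get $\Lambda_i(v)\le7\gamma=\rho$ for all $i$. This completes the induction.

At $j=3A$, (7) gives $\mathrm{MG}(\bar x_{3A})\le\epsilon/2$.

**Total cost.** An epoch uses $O(A)$ stages and $O(A/\sqrt\mu)=O(A+\sqrt{A/\epsilon})$ queries. Since $\mathrm{MG}(0)\le1/2$, we may start at the origin and run epochs with $\epsilon=1,\frac12,\frac14,\dots$. Their costs grow geometrically. With $D=(L^2/\varepsilon)^{1/3}$, reaching a target $\varepsilon\le1$ therefore takes

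$$O(D)\ \text{stages}\qquad\text{and}\qquad O\big(D+\sqrt{D/\varepsilon}\big)\ \text{queries}.$$

Take $\varepsilon=C(L^2/S^3+S/K^2)$. If $\varepsilon>1$, return the origin. Otherwise $D\le C^{-1/3}S$ and $\sqrt{D/\varepsilon}\le C^{-2/3}K$. For a large enough absolute constant $C$, the method uses at most $S$ stages and $K$ queries. Since $L\le2\ln(1+m)$, the upper bound follows. ∎
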